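# Model-Based Descent on the Fischer–Burmeister Merit Function Can Be Exponentially Slower Than a Multidimensional Filter Method

Claude

*Autonomous unpublished manuscript*

Two families of linear complementarity problems are constructed to compare descent methods with a multidimensional filter method. The first has triangular matrices and bounded integer data. The second consists of strictly convex quadratic programs with unit diagonal and entries of $O(n)$ bits. From the stated starting points, every model-based descent method for the Fischer–Burmeister merit function, with zero or small smoothing, needs $2^{\Omega(n)}$ steps to divide the residual by four. This covers monotone and nonmonotone Newton, Levenberg–Marquardt, and trust-region methods whose steps do not increase the norm of the linearized residual. On the second family, the bound extends to unsmoothed Newton methods with a watchdog of length $o(n)$. The filter method of Wu, Cao, and Wang reaches relative accuracy $\varepsilon$ on the two families in $O(\log\log(1/\varepsilon))$ and $O(n+\log(1/\varepsilon))$ iterations, respectively. These upper bounds assume a large enough initial radius, zero or sufficiently small smoothing, and mild bounds on two acceptance constants.

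## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the complementarity problem asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1}$$

It is a linear complementarity problem (LCP) when $F(x)=Mx+q$. We write $\|\cdot\|$ for the Euclidean norm and $y_+$ for $\max\{y,0\}$.

A standard way to solve (1) is to rewrite it as an equation $\Phi(x)=0$ by means of the Fischer–Burmeister function [1]. Steps are computed from a linearization of $\Phi$. They are accepted when they reduce $\|\Phi\|$ [2], possibly in a nonmonotone sense [3]. Filters [4] relax this requirement. The multidimensional filter [5–7] also accepts a point that improves one component of a residual or gradient relative to each stored entry, and Wu, Cao, and Wang [8] apply it to (1). Their convergence theory concerns stationarity, which descent methods also achieve. The evidence that the filter saves work is numerical.

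This leaves two questions. How much can the descent requirement cost, even on a convex problem? Can a filter provably avoid that cost? We obtain the following answers.

(i) On two explicit families of LCPs, one of them symmetric positive definite, every descent method of Section 2.3 with small smoothing needs exponentially many steps to divide the initial residual by four (Theorems 1 and 2, Corollary 1). In particular, no such method is a polynomial algorithm for convex quadratic programming from arbitrary starting points.

(ii) On the positive definite family, a Newton method with arbitrary step lengths in $[0,1]$ can avoid this bound only if its residual stays exponentially above the initial value for $\Omega(n)$ consecutive iterations (Theorem 3). A short watchdog [9] therefore does not help.

(iii) The method of [8] is fast on both families from the same starting points, under assumptions A1 and A2 of Section 4 and with zero or sufficiently small smoothing (Theorems 4 and 5). Without its filter, the same method is subject to (i).

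Exponential lower bounds for complementary pivoting are due to Murty [10] and, for positive definite matrices, Fathi [11]. They do not apply to Newton steps, which can change many active indices at once. Indeed, Murty's problem with $n=1000$ takes three iterations in [8]. The undamped Newton-min method can cycle on P-matrices [12], and one of its globalizations can need $n$ iterations [13]. A stationarity bound polynomial in $1/\varepsilon$ is known for a Levenberg–Marquardt method [14], and lower bounds for Gauss–Newton methods on general nonlinear systems are studied in [15]. Interior point methods solve positive semidefinite LCPs in polynomial time [16]; see [17] for recent developments.

The closest earlier result is Jarre's theorem [18] that piecewise linear descent paths for Nesterov's Chebyshev–Rosenbrock function have exponentially many segments. We borrow the idea of counting segments in a thin valley, which is also used for central paths in [19]. Our valley comes from iterating a tent map built from positive parts, as in [20]. We add three things: a convexity argument that controls a whole step from tests at its ends, a realization of the valley in a convex quadratic program, and the analysis of the watchdog and the filter. We know of no earlier exponential bound covering this whole class of methods, and of no earlier proof that a filter can give an exponential saving.

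Section 2 describes the methods and the two families. Section 3 proves the lower bounds, Section 4 analyzes the filter method, and Section 5 concludes.

## 2. The Algorithm and Preliminaries

From now on $F(x)=Mx+q$, where $M$ is a P-matrix. This means that every $d\ne0$ has an index $i$ with $d_i(Md)_i>0$. Positive definite matrices and unit triangular matrices are P-matrices.

### 2.1. Equivalent Model

For $\mu\ge0$, let

$$\varphi_\mu(\xi,\zeta)=\sqrt{\xi^2+\zeta^2+\mu^2}-\xi-\zeta,\qquad \Phi_{\mu,i}(x)=\varphi_\mu(x_i,F_i(x)),\qquad f_\mu=\tfrac12\|\Phi_\mu\|^2 .$$

We omit the subscript $\mu$ when it is zero. The function $\varphi_\mu$ is convex, and

$$|\varphi_\mu-\varphi_{\mu'}|\le|\mu-\mu'|,\qquad \varphi(\xi,\zeta)\ge-\min\{\xi,\zeta\},\qquad |\min\{\xi,\zeta\}|\le2|\varphi(\xi,\zeta)|. \tag{2}$$

The last inequality follows from the second if the minimum is nonpositive. Otherwise it follows from $|\varphi|=2\xi\zeta/(\xi+\zeta+\sqrt{\xi^2+\zeta^2})$.

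Let $-(\alpha_i,\beta_i)$ be a subgradient of $\varphi_\mu$ at $(x_i,F_i(x))$. With $r_i=(x_i^2+F_i(x)^2+\mu^2)^{1/2}$, we have

$$\alpha_i=1-x_i/r_i,\qquad \beta_i=1-F_i(x)/r_i$$

if $r_i>0$. If $r_i=0$, then $(1-\alpha_i,1-\beta_i)$ is any point of the unit disk. In all cases $\alpha_i,\beta_i\in[0,2]$ and $\alpha_i+\beta_i>0$.

Put $H=\operatorname{diag}(\alpha)+\operatorname{diag}(\beta)M$. The linearized residual is $\Phi_\mu(x)-Hd$, and $\nabla f_\mu=-H^T\Phi_\mu$. The matrix $H$ is nonsingular, because $Hd=0$ implies $d_i(Md)_i\le0$ for all $i$. The projected gradient is $\bar g_\mu(x)=\min\{x,\nabla f_\mu(x)\}$, taken componentwise.

### 2.2. The Multidimensional Filter Algorithm

A filter is a finite set of vectors. A vector $g$ is *acceptable* if, for every entry $g'$ of the filter, some index $j$ satisfies

$$|g_j|\le|g'_j|-\gamma_g\|g'\|. \tag{3}$$

**Algorithm 1** (see [8]).

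*Step 0.* Choose $x_0\ge0$, $\mu_0\ge0$, $0<\Delta_0\le\Delta_{\max}$, $0<\gamma_g<1/\sqrt n$, $0<\gamma_1<\gamma_2<1<\gamma_3$, $0<\eta_1<\eta_2<1$, and $0<\vartheta<1$. Put $(10^5,\dots,10^5)^T$ in the filter and set $k=0$.

*Step 1.* Let $d_k$ minimize $Q_k(d)=\frac12\|\Phi_{\mu_k}(x_k)-H_kd\|^2$ subject to $x_k+d\ge0$ and $\|d\|_\infty\le\Delta_k$. If $d_k=0$, multiply the smoothing parameter by $\vartheta$ and begin the next iteration.

*Step 2.* Compute $\rho_k=\big(f_{\mu_k}(x_k)-f_{\mu_k}(x_k+d_k)\big)/\big(Q_k(0)-Q_k(d_k)\big)$.

*Step 3.* If (a) $\rho_k\ge\eta_1$, or (b) $\bar g_{\mu_k}(x_k+d_k)$ is acceptable, set $x_{k+1}=x_k+d_k$. In that case add this projected gradient to the filter and delete the entries it dominates in absolute value. Otherwise set $x_{k+1}=x_k$.

*Step 4.* Take $\Delta_{k+1}\in[\gamma_1\Delta_k,\gamma_2\Delta_k]$ if $\rho_k<\eta_1$, $\Delta_{k+1}=\min\{\Delta_{\max},\gamma_3\Delta_k\}$ if $\rho_k\ge\eta_2$, and $\Delta_{k+1}=\Delta_k$ otherwise. Set $\mu_{k+1}=\vartheta\mu_k$ if $\mu_k>0.1\|\bar g_{\mu_k}(x_{k+1})\|$, and $\mu_{k+1}=\mu_k$ otherwise. Increase $k$ and return to Step 1.

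Compared with [8], we omit the stopping tests and rebuild the model at every iteration. Keeping the radius in the middle case is one of the choices allowed there. Our results also hold if $\bar g_{\mu_0}(x_0)$ is added to the initial filter.

### 2.3. Descent Methods

We call a method a *descent method* if its smoothing parameters are nonincreasing and its accepted steps $d_k=x_{k+1}-x_k$ satisfy

$$\|\Phi_{\mu_k}(x_k)-H_kd_k\|\le\|\Phi_{\mu_k}(x_k)\|,\qquad \|\Phi_{\mu_k}(x_{k+1})\|\le\max_{l\le k}\|\Phi_{\mu_l}(x_l)\|. \tag{4}$$

The first condition holds for exact and inexact Newton steps, Levenberg–Marquardt steps, and Gauss–Newton trust-region steps, with or without constraints in the subproblem. It is preserved by backtracking. The second holds for monotone acceptance tests, and for nonmonotone tests based on a maximum or an average of earlier values. Algorithm 1 without test (b) is a descent method.

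The lower bounds need only the following weaker property.

**Definition 1.** Let $R>0$. A step from $x$ to $x+d$ is an *$R$-step* if, for each $i$, there are a convex function $\psi:\mathbb R^2\to\mathbb R$ and a subgradient $(\pi,\pi')$ of $\psi$ at $(x_i,F_i(x))$ such that:

(i) $|\min\{\xi,\zeta\}|\le2|\psi(\xi,\zeta)|+2R$ for all $\xi,\zeta$;

(ii) the following three numbers lie in $[-R,R]$:

$$\psi(x_i,F_i(x)),\qquad \psi(x_i+d_i,F_i(x+d)),\qquad \psi(x_i,F_i(x))+\pi d_i+\pi'(Md)_i .$$

The function $\psi$ may depend on the index and on the step. By (2), $\psi=\varphi_\mu$ satisfies (i) when $\mu\le R$. For a descent method, (2), (4), and induction give

$$\max_{l\le k}\|\Phi_{\mu_l}(x_l)\|\le\|\Phi_{\mu_0}(x_0)\|+\sqrt n(\mu_0-\mu_k).$$

Hence all its steps are $R$-steps with

$$R=\|\Phi(x_0)\|+2\sqrt n\,\mu_0. \tag{5}$$

### 2.4. Test Problems

Fix an integer $m\ge3$. We label the components of $F$ and $\Phi$ by the corresponding variables.

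**Example 1** (triangular problem). Let $L\ge1$ be an integer, $n=2m+1$, and $x=(p,a_1,b_1,\dots,a_m,b_m)$. Put $z_0=Lp$ and $z_j=4a_j-8b_j$. For $1\le j\le m$, define

$$F_p=p-16,\qquad F_{a_j}=a_j-z_{j-1}+2L,\qquad F_{b_j}=b_j-z_{j-1}+4L .$$

The matrix is unit lower triangular, with at most three nonzero entries per row. The starting point is $x_0=0$, where $\|\Phi(x_0)\|=32$.

**Example 2** (positive definite problem). Let $n=3m+2$ and

$$\sigma=2^{-8},\qquad \nu=2^{-9m-16},\qquad \lambda=\frac{2\nu}{1+\nu^2},\qquad \theta=\frac{1-\nu^2}{1+\nu^2}.$$

Then $\lambda^2+\theta^2=1$ and $\nu\le\lambda\le2\nu$. Write $x=(p,p',x_C)$, where $x_C$ consists of the triples $\sigma^j(a_j,b_j,c_j)$ for $1\le j\le m$. Put

$$s=z_0=v_0=\lambda p,\qquad z_j=4a_j-8b_j,\qquad v_j=4c_j,\qquad a_{m+1}=b_{m+1}=c_{m+1}=0,$$

and define

$$\begin{aligned}
F_p&=p-\theta p'-\lambda\big(16+\sigma^2(a_1+b_1+c_1)\big),\\
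F_{p'}&=p'-\theta p,\\
F_{a_j}&=\sigma^j\big(a_j-z_{j-1}+2-4\sigma^2(a_{j+1}+b_{j+1})\big),\\
F_{b_j}&=\sigma^j\big(b_j-z_{j-1}+4+8\sigma^2(a_{j+1}+b_{j+1})\big),\\
F_{c_j}&=\sigma^j\big(c_j-v_{j-1}+8-4\sigma^2c_{j+1}\big).
\end{aligned} \tag{6}$$

The entries of $M$ and $q$ are rational numbers of $O(n)$ bits. The starting point is $x_0=(1/\lambda,\theta/\lambda,0)$.

Let $e\in\mathbb R^{3m}$ have ones in the first triple and zeros elsewhere. Then

$$F_C=(I+N)x_C+q_C-\sigma s\,e,\qquad F_p+\theta F_{p'}=\lambda(s-16-\sigma e^Tx_C), \tag{7}$$

where $N$ has zero diagonal and $\|q_C\|\le10\sigma$.

**Lemma 1.** *In Example 2, $M$ is symmetric positive definite with unit diagonal, $\|N\|\le28\sigma$, and $15\lambda\le\|\Phi(x_0)\|\le16\lambda$.*

*Proof.* We read the entries of $M$ from (6). The entries coupling $a_j$ with $a_{j+1}$ or $b_{j+1}$, and $c_j$ with $c_{j+1}$, equal $-4\sigma$ in both directions. Those coupling $b_j$ with $a_{j+1}$ or $b_{j+1}$ equal $8\sigma$. The variable $p$ is coupled symmetrically with $p'$ by $-\theta$, and with the first triple by $-\lambda\sigma$. Thus $M$ is symmetric with unit diagonal, and the absolute row sums of $N$ are at most $28\sigma<1/8$. For $x\ne0$,

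$$x^TMx\ge(p'-\theta p)^2+s^2-2\sqrt3\,\sigma|s|\,\|x_C\|+\tfrac78\|x_C\|^2>0 .$$

At $x_0$ we have $s=1$, $F_p=-15\lambda$, $F_{p'}=0$, and $F_C>0$. The only nonzero residual is $\Phi_p=\varphi(1/\lambda,-15\lambda)\in[15\lambda,16\lambda]$. □

Example 2 is therefore the optimality system for minimizing the strictly convex function $\frac12x^TMx+q^Tx$ over $x\ge0$.

## 3. Analysis for Descent Methods

### 3.1. Exponential Lower Bounds

A method tests only the ends of a step, so it might seem able to jump across a valley. The first lemma rules this out.

**Lemma 2.** *Every point $y$ on the segment of an $R$-step satisfies $|\min\{y_i,F_i(y)\}|\le4R$ for all $i$.*

*Proof.* Since $F$ is affine, $\chi(\omega)=\psi(x_i+\omega d_i,F_i(x+\omega d))$ is convex on $[0,1]$. Hence $\chi(\omega)\le\max\{\chi(0),\chi(1)\}\le R$. The subgradient inequality gives

$$\chi(\omega)\ge(1-\omega)\chi(0)+\omega\big(\chi(0)+\pi d_i+\pi'(Md)_i\big)\ge-R .$$

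Now apply Definition 1(i). □

Let $h(z)=4(z-2)_+-8(z-4)_+$. Then $h\le8=h(4)$, $h(z)=0$ for $z\le2$, and $h(z)<0$ for $z>6$.

**Lemma 3.** *Let $z_0,\dots,z_m$ be linear functions of $x$. Suppose that a polygonal path begins with $z_0\le1$, ends with $z_0\ge7$, and satisfies $|z_j-h(z_{j-1})|\le1$ throughout, for $1\le j\le m$. Then the path has at least $2^m$ segments.*

*Proof.* We show by induction that there are $2^j+1$ successive points of the path at which $z_j$ is alternately at most $1$ and at least $7$. For $j=0$, take the ends of the path.

Suppose that such points exist for $z_{j-1}$. At each of them $h(z_{j-1})\le0$, so $z_j\le1$. Between two consecutive ones there is a point with $z_{j-1}=4$, and there $z_j\ge7$. This completes the induction.

The points obtained for $z_m$ bound $2^m$ successive arcs. These arcs alternately meet a segment on which $z_m$ strictly increases and a segment on which it strictly decreases. The segments occur in order along the path, and consecutive ones differ. Hence they are all distinct. □

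**Theorem 1.** *In Example 1, let $R\le L/48$. Every sequence of $R$-steps from a point with $p\le1$ to a point with $\|\Phi\|\le8$ has at least $2^m$ steps.*

*Proof.* We use the identity $\min\{a,a-w\}=a-w_+$. By Lemma 2, along the whole path,

$$|a_j-(z_{j-1}-2L)_+|\le4R,\qquad |b_j-(z_{j-1}-4L)_+|\le4R .$$

Hence $|z_j/L-h(z_{j-1}/L)|\le48R/L\le1$. At the last point, (2) gives $16-p\le8$. Lemma 3 therefore applies to the functions $z_j/L$. □

**Theorem 2.** *In Example 2, let $R\le\sigma^m/128$; this allows $R=2^{m+4}\|\Phi(x_0)\|$. Every sequence of $R$-steps from a point with $s\le1$ to a point with $s\ge7$ has at least $2^m$ steps. Moreover, $\|\Phi(x)\|\le\|\Phi(x_0)\|/4$ implies $s\ge7$.*

*Proof.* By Lemma 1, $2^{m+4}\|\Phi(x_0)\|\le2^{m+8}\lambda\le\sigma^m/128$.

Fix a point of the path and put

$$B=\max_{2\le j\le m}|a_j+b_j|,\qquad E=\max_{1\le j\le m}|z_j-h(z_{j-1})| .$$

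Since $4R/\sigma^j\le1/32$, Lemma 2 and (6) give

$$|a_j-(z_{j-1}-2)_+|\le\tfrac1{32}+4\sigma^2B,\qquad |b_j-(z_{j-1}-4)_+|\le\tfrac1{32}+8\sigma^2B. \tag{8}$$

Thus $E\le\frac38+80\sigma^2B$. For $j\ge2$ we have $z_{j-1}\le8+E$, so (8) also gives

$$B\le10+2E+\tfrac1{16}+12\sigma^2B\le10+\tfrac{13}{16}+172\sigma^2B .$$

It follows that $B\le11$ and $E<1$. Lemma 3 now gives the bound on the number of steps.

Finally, suppose that $\|\Phi(x)\|\le\|\Phi(x_0)\|/4\le4\lambda$. By (2), all components of $x$ and $F(x)$ are at least $-4\lambda$. The second identity in (7) yields $s\ge8-12\sigma\lambda\ge7$. □

**Corollary 1.** *Consider Example 1 with $L\ge2304$, or Example 2. Every descent method started at $x_0$ with $4\sqrt n\,\mu_0\le\|\Phi(x_0)\|$ needs at least $2^m$ accepted steps to reach $\|\Phi\|\le\|\Phi(x_0)\|/4$. This includes Algorithm 1 without test (b).*

*Proof.* By (5), the steps are $R$-steps with $R=\frac32\|\Phi(x_0)\|$. Apply Theorem 1 or Theorem 2. □

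*Remark 1.* The theorems also cover several common modifications. Take $\mu_0=0$ for simplicity.

(i) *Other starting points.* In Example 1 with $L\ge48(32+\sqrt n)$, every point of $[0,1]^n$ has residual between $15$ and $32+\sqrt n$. From any such point, a descent method needs $2^m$ steps to reach residual $8$.

(ii) *The min function.* The choice $\psi=-\min$ is allowed in Definition 1. Hence the bound of Corollary 1 also holds for descent methods based on $\min\{x,F(x)\}$.

(iii) *Diagonal scaling.* The choice $\psi(\xi,\zeta)=\varphi(u_i\xi,u_i'\zeta)$ is allowed when $u_i,u_i'\ge1$. In Example 2, factors in $[1,2^m]$ raise the initial residual by at most $2^{m+1}$. Thus Theorem 2 applies to descent on any of these scaled merit functions.

(iv) *Gradient steps.* In Example 2, $\|H\|\le8$. A step $-\omega\nabla f$ with $0\le\omega\le1$ has linearized residual at most $65\|\Phi\|$. Theorem 2 therefore still applies if such steps are mixed in, provided that they satisfy the second condition in (4).

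### 3.2. Newton Steps and Watchdog Strategies

In this subsection $\mu=0$. The *Newton point* of $x$ is $\hat x=x+H^{-1}\Phi(x)$, and a hat denotes evaluation at $\hat x$. Since $\varphi$ is positively homogeneous, $\Phi_i=-\alpha_ix_i-\beta_iF_i$. The Newton equation is therefore

$$\alpha_i\hat x_i+\beta_i\hat F_i=0\quad\text{for all }i. \tag{9}$$

In particular, $\hat x_i\hat F_i\le0$.

Put $w=x-F(x)$. Call an index $i$ *idle* if $x_i=0<F_i$, and *working* if $x_i\ge0\ge F_i$ and $w_i>0$. Define

$$G(u)=\frac{\sqrt{1+u^2}-1}{\sqrt{1+u^2}+u},\qquad \tau_1=\tfrac12,\qquad \tau_{k+1}=G(\tau_k).$$

Rationalizing the numerator shows that $u^2/4\le G(u)\le u^2/2$ on $[0,\frac12]$. Hence $0<\tau_k\le2^{1-2^k}$.

**Lemma 4.** *(i) If $i$ is idle, then $\hat x_i=0$ and $0\le\hat\Phi_i\le2|\hat w_i-w_i|$.*

*(ii) Let $i$ be working and put $t_i=\alpha_i/\beta_i$. Then $t_i=\frac12$ if $x_i=0$, and $t_i=G(-F_i/x_i)\le\frac12$ otherwise. Moreover,*

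$$\hat x_i=\frac{\hat w_i}{1+t_i},\qquad \hat F_i=-t_i\hat x_i,\qquad |\hat x_i-x_i|\le\Phi_i+|\hat w_i-w_i|,\qquad t_iw_i\le\tfrac9{32}\Phi_i .$$

*If $\hat w_i>0$, then $i$ is working at $\hat x$ and $0\le\hat\Phi_i\le t_i\hat w_i$.*

*Proof.* We drop the index $i$. In case (i), $\alpha=1$ and $\beta=0$. Thus $\hat x=0$ and $\hat\Phi=2\hat w_+$, while $w<0$.

In case (ii), $\beta\ge1$ and $\Phi\ge0$. The identities $(r-x)(r-F)=\Phi^2/2$ and $r-F=x+\Phi$ give

$$t=\frac{r-x}{r-F}=\frac{\Phi^2}{2(r-F)^2}\le\frac12 .$$

The first expression gives the stated values of $t$, and (9) gives $\hat x$ and $\hat F$. The Newton equation can also be written as $(\alpha+\beta)(\hat x-x)=\Phi+\beta(\hat w-w)$, which bounds the step.

Next, $\Phi+w=r-2F\le\frac32(r-F)$. Hence $\Phi w\le\frac9{16}(r-F)^2$, and so $tw\le\frac9{32}\Phi$. Finally, if $\hat w>0$, then

$$\hat\Phi=\hat x\big(\sqrt{1+t^2}-1+t\big)\le\hat x\,t(1+t)=t\hat w .\qquad\square$$

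For Example 2, let

$$X=\{x:\ 1\le s\le17,\ \ F_{p'}=0,\ \ -15\lambda\le F_p\le0\}.$$

This set is convex and contains $x_0$.

**Lemma 5.** *In Example 2, if $x\in X$, then $\hat x\in X$, $\hat s\ge15$, and $\|\hat x_C\|\le1$.*

*Proof.* The indices $p$ and $p'$ are working, with $t_{p'}=0$ and $t_p\le(15\lambda^2)^2/2\le113\lambda^4$. Hence $\hat F_{p'}=0$ and $\hat F_p=-t_p\hat s/\lambda$. By (7),

$$(1+t_p/\lambda^2)\,\hat s=16+\sigma e^T\hat x_C. \tag{10}$$

Since $\hat x_C^T\hat F_C\le0$, the first identity in (7) gives $\frac78\|\hat x_C\|\le\sigma(10+\sqrt3|\hat s|)$. Thus

$$\|\hat x_C\|\le\sigma(12+2|\hat s|),\qquad |\sigma e^T\hat x_C|\le\sigma^2(21+4|\hat s|).$$

Substitution in (10) gives first $|\hat s|\le17$ and then $\hat s\ge15$. The bounds on $\hat x_C$ and $\hat F_p$ follow. □

**Theorem 3.** *In Example 2, let $x_{k+1}=x_k+\omega_k(\hat x_k-x_k)$ with arbitrary $\omega_k\in[0,1]$. Suppose that $\|\Phi(x_K)\|\le\|\Phi(x_0)\|/4$ for some $K<2^m$. Then at least $m$ consecutive iterates before $x_K$ satisfy $\|\Phi\|>2^m\|\Phi(x_0)\|$.*

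*Proof.* Put $R_1=2^m\|\Phi(x_0)\|$. All iterates lie in $X$ by Lemma 5. Since $\Phi(x_0)\ge0$, convexity gives the componentwise inequalities

$$\Phi(x_{i+1})\ge(1-\omega_i)\Phi(x_i)\ge0. \tag{11}$$

Let $k$ be the first index with $s(x_k)\ge7$. By Theorem 2, $k\le K$. A damped Newton step is an $R$-step whenever both of its ends have residual at most $R$. Since $k<2^m$, Theorem 2 gives an index $j\le k$ with $\|\Phi(x_j)\|>16R_1$.

We first show that $c_m=0$ at $x_0,\dots,x_{k+m-1}$. While $s<7$ and $c_1=\dots=c_m=0$, all these indices are idle. By Lemma 4(i), they still vanish at $x_k$. If $c_{i+1},\dots,c_m$ vanish at some iterate, then $c_{i+2},\dots,c_m$ are idle there and vanish at the next one. The assertion follows by induction.

Now let $l\ge j$ satisfy $\|\Phi(x_l)\|\le R_1$. By (11), $\prod_{i=j}^{l-1}(1-\omega_i)<1/16$. Lemma 5 gives $s(x_{i+1})-15\ge(1-\omega_i)(s(x_i)-15)$, and $s(x_j)\ge1$. Hence $s(x_l)\ge14$.

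All components of $x_l$ and $F(x_l)$ are at least $-\sigma^m/128$. By (6), $c_i\ge v_{i-1}-9$ at $x_l$ for every $i$. Starting from $v_0\ge14$, we obtain $c_i\ge5$ for every $i$. Therefore $l\ge k+m$.

Thus $x_j,\dots,x_{k+m-1}$ all have residual greater than $R_1$. Taking $l=K$ shows that they precede $x_K$. □

A watchdog strategy may abandon some steps and return to an earlier iterate. Theorem 3 then applies to the sequence of ancestors of its final point. Hence a watchdog that enforces a residual of at most $2^m\|\Phi(x_0)\|$ once in every $m$ retained iterates needs at least $2^m$ iterations.

## 4. Analysis for the Filter Method

We use the following assumptions.

A1. $\eta_1\le\frac12$ and $\gamma_g\le1/(2\sqrt n)$.

A2. $\gamma_1\Delta_0>D$, where $D=16L$ in Example 1 and $D=17/\lambda$ in Example 2.

**Lemma 6.** *Suppose that A1 and A2 hold, and that the Newton sequence $x_{k+1}=\hat x_k$ has the following properties.*

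*(i) Every index is idle or working at each $x_k$, $\Phi(x_k)\ne0$, and $\|x_{k+1}-x_k\|_\infty\le D$.*

*(ii) $\bar g(x_1)$ satisfies (3) strictly for each entry of the initial filter.*

*(iii) $\|\Phi(x_{k+1})\|\le\frac23\|\Phi(x_k)\|$ for $k\ge1$.*

*Then Algorithm 1 with $\mu_0=0$ generates this sequence. For each fixed $k$, its $k$th iterate tends to $x_k$ as $\mu_0\downarrow0$.*

*Proof.* Let $\mu_0=0$. As long as $\Delta_k\ge\gamma_1\Delta_0$, the Newton step is feasible by (i). It has model value zero, so it is the unique solution of the subproblem. The first step is accepted by (ii), and $\Delta_1\ge\gamma_1\Delta_0$. For $k\ge1$, (iii) gives $\rho_k\ge\frac59>\eta_1$. These steps are accepted, and the radius does not decrease again.

For $\mu_0\downarrow0$ we use induction on $k$. Suppose that the iterate $\tilde x_k$ tends to $x_k$ and that its radius is at least $\gamma_1\Delta_0$. By (i), no pair $(x_i,F_i)$ vanishes at $x_k$ or $x_{k+1}$. Thus $\Phi_\mu$, $H$, and $\bar g_\mu$ are continuous in $(x,\mu)$ near these points.

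The step $x_{k+1}-\tilde x_k$ is eventually feasible, and its model value tends to zero. So does the optimal model value. Since the limiting $H$ is nonsingular, the computed step tends to $x_{k+1}-x_k$. The acceptance inequalities above are strict, so they persist for small $\mu_0$, as does the bound on the radius. □

**Theorem 4.** *Apply Algorithm 1 to Example 1 from $x_0$, under A1 and A2. Fix $k\ge1$. If $\mu_0$ is zero or sufficiently small, then*

$$\|\Phi(x_{k+1})\|<50L\cdot2^{-2^k}.$$

*Proof.* We verify Lemma 6 for the Newton sequence. At $x_0$, the index $p$ is working with $t_p=\frac12$, and all others are idle. Thus $x_1$ has $p=32/3$ and all other components zero.

We claim that, at $x_k$ for $k\ge1$, the index $p$ is working with value $p_k=16/(1+\tau_k)$, the indices $a_1,b_1$ are working with $t=\tau_k$, and all others are idle. This holds for $k=1$. If it holds for $k$, then Lemma 4 shows that $x_{k+1}$ has

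$$p=p_{k+1},\qquad a_1=\frac{L(p_{k+1}-2)}{1+\tau_k},\qquad b_1=\frac{L(p_{k+1}-4)}{1+\tau_k},$$

and all other components zero. Hence $z_1=Lh(p_{k+1})/(1+\tau_k)<0$, so the remaining indices stay idle. This proves the claim and property (i).

The values of $w$ at the working indices are $16$, $L(p_k-2)$, and $L(p_k-4)$. Since $32/3\le p_k\le16$, each grows by a factor of at most $9/5$ in one step. Lemma 4 gives $\hat\Phi_i\le\frac95\cdot\frac9{32}\Phi_i\le\frac23\Phi_i$, which is property (iii). It also gives

$$\|\Phi(x_{k+1})\|\le\tau_k\sqrt{16^2+(14L)^2+(12L)^2}<25L\tau_k\le50L\cdot2^{-2^k}.$$

For property (ii), the only nonzero component of $\bar g(x_0)$ is $\bar g_p=-96$. At $x_1$ we have $\Phi_p\le8$ and

$$\partial f/\partial p=-(\alpha_p+\beta_p)\Phi_p+2L(\Phi_{a_1}+\Phi_{b_1})\ge-24 .$$

Since $p=32/3$, this gives $|\bar g_p(x_1)|\le24$. By A1, (3) holds strictly at the index $p$, both for $\bar g(x_0)$ and for the constant entry. Lemma 6 completes the proof. □

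**Theorem 5.** *Apply Algorithm 1 to Example 2 from $x_0$, under A1 and A2. Fix $0<\varepsilon<1$ and an integer $k\ge6n+15+2\log_2(1/\varepsilon)$. If $\mu_0$ is zero or sufficiently small, then $\|\Phi(x_k)\|<\varepsilon\|\Phi(x_0)\|$.*

*Proof.* Again we verify Lemma 6 for the Newton sequence. By Lemma 5, this sequence lies in $X$ and satisfies $\|x_C\|\le1$, with $s\ge15$ from $x_1$ on.

*Property (i).* At $x_0$, only $p,p'$ are working and all other indices are idle. We claim that, for $k\ge1$, the working indices at $x_k$ are

$$p,\ p',\ a_1,\ b_1,\ c_1,\dots,c_\ell,\qquad \ell=\min\{k,m\},$$

that $t_{a_1}=t_{b_1}=\tau_k$, and that all other indices are idle. For $k=1$ this follows from $x_C=0$ and $s\ge15$.

Assume the claim at $x_k$. The idle components vanish at $\hat x_k$, so Lemma 4 gives

$$\hat a_1=\frac{\hat s-2}{1+\tau_k},\qquad \hat b_1=\frac{\hat s-4}{1+\tau_k},\qquad \hat z_1=\frac{h(\hat s)}{1+\tau_k}<0 .$$

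Thus $a_1,b_1$ stay working with $t=\tau_{k+1}$, and $a_j,b_j$ stay idle for $j\ge2$. The remaining equations are

$$(1+t_{c_j})\hat c_j-4\sigma^2\hat c_{j+1}=\hat v_{j-1}-8\quad(1\le j\le\ell),\qquad \hat c_{\ell+1}=0 .$$

Multiply the $j$th equation by $\sigma^j$ and use the unknowns $\sigma^j\hat c_j$. The resulting tridiagonal matrix has diagonal entries at least $1$ and adjacent entries $-4\sigma$, so its inverse is nonnegative. Substituting $c_1=\dots=c_\ell=4$ in the displayed equations makes each left side at most $6$ and each right side at least $7$. Hence $\hat c_j\ge4$ for $j\le\ell$, and these indices stay working.

If $\ell<m$, then $\hat F_{c_{\ell+1}}<0$. So $c_{\ell+1}$ becomes working, and the later indices stay idle. This proves the claim. All components of the iterates lie in $[0,17/\lambda]$, and (2) with the formula for $\hat a_1$ gives

$$\Phi_{a_1}(x_k)\ge-F_{a_1}(x_k)\ge8\sigma\tau_k\qquad(k\ge1). \tag{12}$$

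Property (i) follows.

*Property (ii).* At $x_0$ only $\Phi_p$ is nonzero. The nonzero components of $\bar g(x_0)$ are therefore

$$\bar g_p=-(\alpha_p+\beta_p)\Phi_p,\qquad \bar g_{p'}=\theta\beta_p\Phi_p .$$

Here $\alpha_p\le113\lambda^4$ and $1\le\beta_p\le1+15\lambda^2$. Hence $|\bar g_{p'}(x_0)|\ge14\lambda$ and $\|\bar g(x_0)\|\le23\lambda$.

At $x_1$, Lemma 4 gives $\Phi_p\le113\lambda^4\cdot18/\lambda$. Since $\Phi_{p'}=0$, it follows that

$$|\bar g_{p'}(x_1)|\le2\Phi_p(x_1)\le\lambda<14\lambda-23\gamma_g\lambda .$$

Thus (3) holds strictly at the index $p'$ for $\bar g(x_0)$. By A1, it also holds strictly for the constant entry.

*Property (iii).* Let $\kappa_k=-F_p/p$ at $x_k$. Then $\kappa_{k+1}=G(\kappa_k)$ and $\kappa_1\le113\lambda^4$. The bounds on $G$ give $\kappa_{k+1}/\tau_{k+1}\le2(\kappa_k/\tau_k)^2$. Hence $\kappa_{k+1}\le\kappa_k\le226\lambda^4\tau_k$ for $k\ge1$.

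Fix $k\ge1$, and write $x=x_k$ and $d=\hat x-x$. By (12),

$$\frac{|F_p|+|\hat F_p|}{\lambda}\le\frac{34\kappa_k}{\lambda^2}\le7684\lambda^2\tau_k\le\|\Phi\| .$$

The second identity in (7) now gives $|\hat s-s|\le\sqrt3\sigma\|d_C\|+\|\Phi\|$. The first identity then gives

$$\|\hat w_C-w_C\|\le28\sigma\|d_C\|+\sqrt3\sigma|\hat s-s|\le29\sigma\|d_C\|+2\sigma\|\Phi\| .$$

By Lemma 4, $\|d_C\|\le\|\Phi\|+\|\hat w_C-w_C\|$. Combining these bounds,

$$\|\hat w_C-w_C\|\le\frac{31\sigma}{1-29\sigma}\|\Phi\|\le\tfrac16\|\Phi\| .$$

For each index of $x_C$, Lemma 4 gives $0\le\hat\Phi_i\le\frac13\Phi_i+2|\hat w_i-w_i|$. For $p$ we have $\hat w_p/w_p\le\frac76$, so $0\le\hat\Phi_p\le\frac76\cdot\frac9{32}\Phi_p\le\frac13\Phi_p$. Also $\hat\Phi_{p'}=0$. Therefore $\|\hat\Phi\|\le\frac23\|\Phi\|$.

Finally, $\|\Phi(x_1)\|\le30\sqrt3\sigma+\lambda<1$. Hence $\|\Phi(x_k)\|<(2/3)^{k-1}\le2^{-(k-1)/2}$, whereas $\|\Phi(x_0)\|\ge2^{-9m-13}$. Since $n=3m+2$, the stated bound follows for the Newton sequence. Lemma 6 transfers it to Algorithm 1. □

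Table 1 collects the bounds, with the filter column under A1 and A2. For instance, take Example 1 with $L=2304$ and $n=201$. Algorithm 1 with $\mu_0=0$ reaches residual $10^{-14}$ within seven iterations. Without the filter test, it needs at least $2^{100}$ iterations to bring the residual from $32$ to $8$.

Table 1: Proved iteration bounds from $x_0$ with $\mu_0=0$.

| Problem | Data | Any descent method, to divide the residual by 4 | Algorithm 1, to reach relative accuracy $\varepsilon$ |
|---|---|---|---|
| Example 1, $L=2304$ | triangular, integers of modulus below $10^4$ | at least $2^{(n-1)/2}$ | $O(\log\log(1/\varepsilon))$ |
| Example 2 | symmetric positive definite, $O(n)$ bits per entry | at least $2^{(n-2)/3}$ | $O(n+\log(1/\varepsilon))$ |

## 5. Conclusions

Model-based descent on the Fischer–Burmeister merit function can require exponentially many steps, even for a strictly convex quadratic program with unit diagonal. No choice of damping, trust-region radius, or nonmonotone memory within the class (4) removes the obstruction when the smoothing is small. On the same problems, the multidimensional filter accepts one large increase of the merit function, because one component of the projected gradient improves. Fast convergence follows under A1 and A2.

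The upper bounds concern these two families only. They do not show that Algorithm 1 is polynomial in general, and their threshold for a positive $\mu_0$ is not explicit and depends on the instance and the target accuracy. The lower bounds do not cover large initial smoothing, or methods that solve a complementarity subproblem in place of a linearized one. Whether some filter globalization of Fischer–Burmeister Newton steps is polynomial on all monotone LCPs is not settled here.
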